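# A SHORT PROOF THAT OUTSET GENERATES THE EFFICIENT OUTCOME SET OF A BICRITERIA LINEAR PROGRAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a short proof of Benson's theorem that, for a bicriteria linear program with a nonempty, compact feasible polyhedron, the algorithm OUTSET is finite and generates the entire efficient outcome set. Duality turns each iteration into a finite system of linear inequalities in one unknown, and a minimum ratio solves that system. The proof uses only linear programming duality, the attainment of optimal values, and the fact that a polytope is the convex hull of its vertices. It requires no nondegeneracy assumption and no theory of parametric optimal value functions.

*Key words.* Bicriteria linear programming, efficient outcome set, duality, gift wrapping.

## 1. INTRODUCTION

A bicriteria linear program asks for the simultaneous maximization of two linear functions over a polyhedron. When the polyhedron is nonempty and compact, the attainable pairs of objective values form a polytope $Y$ in the plane. The tradeoffs between the objectives are recorded by the efficient points of $Y$. For such problems, Benson [5] introduced the algorithm OUTSET, which finds these points edge by edge at a cost of two linear programs per edge. His main result [5, Theorem 4.2] is that the algorithm is finite and returns the whole efficient outcome set.

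The proof in [5] studies the largest value $w(b)$ of the first objective when the second must be at least $b$. It uses the concavity and piecewise linearity of $w$, a dual formula for its right derivative, and complementary slackness. It also relies on a characterization of efficiency from [3] and a test for complete efficiency from [4]. Three lemmas and a case analysis then match the linear pieces of $w$ with the efficient edges.

Several related methods are known. Adler and Monteiro [1] and Berkelaar, Roos and Terlaky [6] compute parametric optimal value functions by solving auxiliary linear programs. Bökler, Ehrgott, Morris and Mutzel [7, Section 5.1.2] walk along the efficient edges, using lexicographic linear programs to find first a supporting line and then its other endpoint. For a finite planar set, the rule of passing to a point of extreme slope is the gift wrapping of Jarvis [9]. Increasing a weight until the optimum changes goes back to Gass and Saaty [8].

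The argument closest to the present one is that of Bachtler, Fritz and Ruzika [2, Section 3.1], who analyze the extreme slope rule for finite bicriteria problems. They determine both ends of each point's interval of optimal weights and match consecutive intervals. They then apply a characterization of extreme supported points by these intervals to show that no such point is missed. Formula (3) below is one half of their Lemma 3.2, in a different parametrization.

Thus the underlying geometry is not new. The contribution of this article is a proof of the full theorem for OUTSET that needs neither the function $w$ nor any theorem characterizing efficient or extreme supported points. It rests on two observations. First, the current outcome is always the highest point of the previous supporting face, which gives strict progress by a one-sided ratio test. Second, once the path of edges is built, any efficient outcome can be compared with the point of the path at the same height.

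Section 2 fixes notation and states the textbook facts that are used. Section 3 recalls the algorithm, and Section 4 contains the proof. A small example follows in Section 5, and Section 6 concludes.

## 2. NOTATION AND PRELIMINARIES

Let $A$ be a real $m\times n$ matrix and let $d\in\mathbf R^m$. Throughout, we assume that

$$X=\{x\in\mathbf R^n \mid Ax=d,\ x\ge 0\}$$

is nonempty and compact. Let $C$ be a $2\times n$ matrix with rows $c_1^T,c_2^T$. The problem under study is

$$\text{(BX)}\qquad \text{VMAX}:\ Cx,\quad \text{s.t. } x\in X,$$

and its *outcome set* is $Y=\{Cx\mid x\in X\}$.

**Definition 2.1.** A point $y'$ *dominates* $y$ if $y'\ge y$ and $y'\ne y$. A point of $Y$ is *efficient* if no point of $Y$ dominates it. The set of all such points is the *efficient outcome set* $Y_E$.

The only results that we take from the literature are the following; see, e.g., Schrijver [10, Chapters 7 and 8].

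**Theorem 2.1.** (a) *The set $X$ is the convex hull of its finitely many extreme points.*

(b) *A feasible linear program with finite optimal value has an optimal solution.*

(c) *For every $c\in\mathbf R^n$,*

$$\max\{\langle c,x\rangle\mid x\in X\}=\min\{\langle d,q\rangle\mid A^Tq\ge c\}, \tag{1}$$

*and both values are attained.*

Let $V$ be the image under $C$ of the set of extreme points of $X$. By (a), $V$ is finite and $Y=\operatorname{conv}V$. For $u\ge0$, put

$$h(u)=\max_{y\in Y}\,(y_1+uy_2),\qquad F(u)=\{y\in Y\mid y_1+uy_2=h(u)\}.$$

The face $F(u)$ is a point or a nonhorizontal segment. It therefore has a unique point with largest second coordinate, which we call its *top*. An *edge* of $Y$ is a one-dimensional face, possibly $Y$ itself, and an edge is *efficient* if all of its points are.

**Proposition 2.1.** *If both entries of $\lambda\in\mathbf R^2$ are positive, then every maximizer of $\langle\lambda,y\rangle$ over $Y$ is efficient.*

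*Proof.* A dominating point would give a strictly larger value. □

## 3. THE ALGORITHM OUTSET

The following is the algorithm of [5], with minor changes of notation. Let $e=(1,1)^T$.

**Algorithm OUTSET**

**Step 1.** Find the optimal value $t$ of the following linear program in $q,r\in\mathbf R^m$, $s\in\mathbf R^2$ and $z\in\mathbf R^n$:

$$\text{(T)}\qquad \min\ \langle d,q\rangle,\quad\text{s.t. } z=A^Tr-C^T(e+s),\quad A^Tq\ge z,\quad s\ge0,\quad z\ge 0.$$

If $t=0$, return $Y$ and stop.

**Step 2.** Find $M_i=\max\{\langle c_i,x\rangle\mid x\in X\}$ for $i=1,2$, and then

$$m_2=\max\{\langle c_2,x\rangle\mid x\in X,\ \langle c_1,x\rangle=M_1\}.$$

**Step 3.** If $m_2=M_2$, return $\{(M_1,M_2)^T\}$ and stop. If not, put $y^1=(\alpha_1,b_1)^T=(M_1,m_2)^T$ and $k=1$.

**Step 4.** Let $(u_k,q^k)$ be any optimal solution of

$$\max\ u,\quad\text{s.t. } A^Tq\ge c_1+uc_2,\quad \langle d,q\rangle=\alpha_k+ub_k,\quad u\ge0.$$

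**Step 5.** Let $x^{k+1}$ be any optimal solution of

$$\max\ \langle c_2,x\rangle,\quad\text{s.t. } \langle c_1+u_kc_2,x\rangle=\langle d,q^k\rangle,\quad x\in X,$$

and put $y^{k+1}=(\alpha_{k+1},b_{k+1})^T=Cx^{k+1}$.

**Step 6.** Let $L_k$ be the segment joining $y^k$ and $y^{k+1}$. If $b_{k+1}=M_2$, return $L_1\cup\dots\cup L_k$ and stop. If not, increase $k$ by one and go back to Step 4.

**Remark 3.1.** The three programs in Step 2 have nonempty, compact feasible sets, so they are solvable. With the convention $u_0=0$, the point $(M_1,m_2)^T$ is the top of $F(u_0)$.

## 4. CONVERGENCE

The first lemma deals with Step 1, and the second describes one iteration of Steps 4–6.

**Lemma 4.1.** *Problem* (T) *has an optimal solution. If $t=0$, then $Y_E=Y$.*

*Proof.* By (1), the system $A^Tq\ge c$ is solvable for every $c$. So we may take $s=0$, choose $r$ to make $z\ge0$, and then choose $q$. Hence (T) is feasible. For any feasible solution and any $x\in X$,

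$$0\le\langle z,x\rangle=\langle d,r\rangle-\langle e+s,Cx\rangle\le\langle A^Tq,x\rangle=\langle d,q\rangle.$$

Thus $t\ge0$, and $t$ is attained. If $t=0$, the same display at an optimal solution shows that $\langle e+s,y\rangle$ is constant on $Y$. Proposition 2.1 then gives $Y_E=Y$. □

**Lemma 4.2.** *Whenever the algorithm enters Step 4 with index $k$, the programs in Steps 4 and 5 have optimal solutions. For every choice of these solutions:*

(a) *$u_k>u_{k-1}\ge0$, $y^k\in F(u_k)$ and $\langle d,q^k\rangle=h(u_k)$;*

(b) *$y^{k+1}$ is the top of $F(u_k)$;*

(c) *some $v\in V$ satisfies $b_k<v_2\le b_{k+1}$.*

*Proof.* We use induction on $k$. By Remark 3.1 or the induction hypothesis, $u_{k-1}\ge0$ and $y^k$ is the top of $F(u_{k-1})$. Since the algorithm has not stopped, $b_k<M_2$.

Fix $u\ge0$. By (1), every $q$ with $A^Tq\ge c_1+uc_2$ satisfies

$$\langle d,q\rangle\ \ge\ h(u)\ \ge\ \alpha_k+ub_k,$$

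and the first inequality is an equality for some such $q$. Hence $u$ is part of a feasible pair $(u,q)$ in Step 4 exactly when $y^k\in F(u)$, and every feasible pair has $\langle d,q\rangle=h(u)$. Since $Y=\operatorname{conv}V$, the condition $y^k\in F(u)$ reads

$$u\,(v_2-b_k)\le\alpha_k-v_1\qquad\text{for all } v\in V. \tag{2}$$

All of these inequalities hold at $u=u_{k-1}$. Those with $v_2\le b_k$ remain true as $u$ increases. Those with $v_2>b_k$ are strict at $u_{k-1}$, because $y^k$ is the top of $F(u_{k-1})$. There is at least one of the latter kind, because $b_k<M_2$. Therefore (2) has a largest solution, namely

$$u_k=\min\left\{\frac{\alpha_k-v_1}{v_2-b_k}\ \Big|\ v\in V,\ v_2>b_k\right\}>u_{k-1}. \tag{3}$$

So Step 4 is solvable and (a) holds. By (a), the feasible set in Step 5 is the nonempty, compact set $\{x\in X\mid Cx\in F(u_k)\}$. So Step 5 is solvable and (b) holds. Finally, a point $v$ attaining the minimum in (3) lies in $F(u_k)$, so (b) gives (c). □

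**Theorem 4.1.** *Each segment $L_k$ produced in Step 6 is an efficient edge of $Y$, and*

$$L_k=F(u_k)=\{y\in Y\mid y_1+u_ky_2=\langle d,q^k\rangle\}.$$

*Proof.* By Lemma 4.2, $F(u_k)$ has the stated description and contains the distinct points $y^k$ and $y^{k+1}$, the latter being its top. Since $u_k>0$, it is an efficient edge by Proposition 2.1. It remains to see that $y^k$ is its other endpoint. If $y\in F(u_k)$, then

$$y_1+u_ky_2=\alpha_k+u_kb_k,\qquad y_1+u_{k-1}y_2\le\alpha_k+u_{k-1}b_k.$$

Subtracting gives $(u_k-u_{k-1})(y_2-b_k)\ge0$, so $y_2\ge b_k$. □

**Theorem 4.2** (Benson [5]). *Let $X$ be nonempty and compact. For every choice of optimal solutions in its steps, OUTSET is well defined, is finite, and returns exactly $Y_E$. It solves at most $4+2E$ linear programs, where $E$ is the number of efficient edges of $Y$.*

*Proof.* By Remark 3.1 and Lemmas 4.1 and 4.2, every program encountered is solvable. A stop in Step 1 is correct by Lemma 4.1. At a stop in Step 3, the point $(M_1,M_2)^T$ belongs to $Y$ and dominates all of its other points, so this stop is also correct. In both cases at most four programs are solved.

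Suppose that Step 4 is reached. By Lemma 4.2(c), each iteration reduces the number of points $v\in V$ with $v_2>b_k$. Hence the algorithm stops after finitely many iterations, say $K$, with

$$m_2=b_1<b_2<\dots<b_{K+1}=M_2.$$

By Theorem 4.1, $L_1,\dots,L_K$ are efficient edges, and they are distinct because the $b_k$ increase. So the output is contained in $Y_E$, and $4+2K\le4+2E$ programs are solved.

Conversely, let $y\in Y_E$. Then $y_2\ge m_2$, since otherwise $y^1=(M_1,m_2)^T$ would dominate $y$. Also $y_2\le M_2$. Hence some $L_k$ contains a point $p$ with $p_2=y_2$. Both $p$ and $y$ are efficient, so neither $p_1>y_1$ nor $y_1>p_1$ is possible. Thus $y=p\in L_k$. □

**Remark 4.1.** The analysis of Steps 2–6 never uses $t\ne0$. This is why the converse of Lemma 4.1, which [5] takes from [4], is not needed above.

That converse can also be recovered. Suppose that $Y_E=Y$. Running Steps 2–6 shows that the convex set $Y$ is a point or a finite union of segments. So $Y$ lies in a line, and $Y=F(u)$ for some $u>0$ (take $u=1$ for a point and $u=u_1$ otherwise). Let $\lambda\ge e$ be a multiple of $(1,u)^T$, so that $\langle\lambda,Cx\rangle$ is constant on $X$. By (1), there is an $r$ such that $z=A^Tr-C^T\lambda\ge0$ and $\langle z,x\rangle=0$ on $X$. By (1) again, there is a $q$ with $A^Tq\ge z$ and $\langle d,q\rangle=0$. Taking $s=\lambda-e$ shows that $t=0$.

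## 5. ILLUSTRATIVE PROBLEM

The following example shows how ties are handled. Let $X=\{x\in\mathbf R^5\mid x_1+\dots+x_5=1,\ x\ge0\}$ and

$$C=\begin{bmatrix}4&4&3&2&0\\0&1&2&3&4\end{bmatrix}.$$

Here $V$ is the set of columns of $C$.

*Steps 1–3.* The first column is dominated, so $t>0$. We find $M_1=M_2=4$ and $m_2=1$. Thus $y^1=(4,1)^T$, the top of the vertical edge $F(0)$.

*Steps 4–6, $k=1$.* The last three columns lie higher than $y^1$, and their ratios in (3) are $1$, $1$ and $4/3$. Hence $u_1=1$ and $q^1=5$. Both $(3,2)^T$ and $(2,3)^T$ attain the minimum, and Step 5 selects the higher one, $y^2=(2,3)^T$.

*Steps 4–6, $k=2$.* Only the last column lies higher than $y^2$. It gives $u_2=2$, $q^2=8$ and $y^3=(0,4)^T$. Since $b_3=M_2$, the algorithm returns $L_1\cup L_2$, having solved eight linear programs.

## 6. CONCLUDING REMARKS

The set $V$ appears only in the analysis. It may be very large, and the algorithm never lists it, since Step 4 evaluates the minimum in (3) by a single linear program. In this sense OUTSET is gift wrapping applied to an implicitly given point set. Step 5 breaks ties in favor of the highest point, which makes the next increase of $u$ strictly positive. For this reason, degeneracy of $X$, multiple optimal solutions and outcome sets of dimension less than two need no separate treatment.
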